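# Distributed Data-driven Unknown-input Observers without Derivative Data: Minimax Rates for Deterministic, Jittered and Random Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distributed unknown-input observer (DUIO) for an unknown continuous-time linear system can be designed exactly from offline samples of the signals and of their derivatives. This paper determines how accurately its matrices can be learned when no derivatives are recorded and the samples are at least $h$ apart. The experiment has length $Nh$, is bounded and persistently exciting, and does not react to the sampling clock. The measured and unknown inputs have $s$ and $s-1$ bounded derivatives, and the noise level is $\sigma\le1$. For small $h$, the minimax error is of order $h^s+\sigma/\sqrt N$ with deterministic sampling times, and of order $(h^s+\sigma)/\sqrt N$ with random ones. The exact order is also found for a periodic clock with small jitter. Any positive jitter amplitude removes the error floor if the unknown input is Lipschitz, but small jitter gives no gain in order if it is merely bounded. The upper bounds are attained by explicit designs. The lower bounds hold, for sufficiently long experiments and a sufficiently wide signal class, near every controllable plant that meets the decoupling rank condition and whose unknown-input subspace is not invariant.

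## 1 Introduction

In distributed state estimation, the nodes of a sensor network reconstruct the state of a plant from local measurements and from their neighbors' estimates. If each node sees only part of the input, the remaining part must be decoupled from its error. Distributed unknown-input observers (DUIOs) do this by combining the classical construction of Darouach et al. (1994) with a consensus term; see Yang et al. (2022) and, for weaker model-based conditions, Zhao et al. (2026).

Data can replace the model. For discrete-time plants this was shown by Turan and Ferrari-Trecate (2022) and Disarò and Valcher (2025). Wei et al. (2024) obtained a data-driven DUIO (D-DUIO) in continuous time. Their design uses samples of the state and output derivatives, taken at arbitrary instants. They note that the derivatives may be approximated by fast sampling or replaced by integrals.

However, neither derivatives nor integrals are determined by point samples when an unknown input acts between them. A sampled-data model does not help, because this input cannot be held constant. We therefore ask: *how accurately can a D-DUIO be learned from point samples alone, and does the choice of sampling times matter?*

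The closest work treats other settings. Eising and Cortés (2023) study when samples certify continuous-time stabilization, and assume that derivative samples are given. Identification from irregular samples has been studied for exponential-polynomial inputs (Mu et al., 2015) and multisines (González et al., 2020). Söderström et al. (2013) allow a measured stationary input and a small sampling interval. Random sampling is known to prevent aliasing of stationary spectra (Shapiro and Silverman, 1960) and to improve quadrature (Bakhvalov, 1959). Here, part of the input is never measured and has neither a parametric nor a stochastic model. To our knowledge, no minimax rates are available in this case.

The contributions are the following. They concern bounded, persistently exciting experiments that do not react to the clock, and a sufficiently small minimum spacing of the samples.

- We construct derivative-free D-DUIOs for periodic, jittered and random clocks, with finite-sample bounds on their matrices and on the online error.
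- We prove matching lower bounds on the matrix error, under a nondegeneracy condition on the plant and for a wide enough class of long experiments. In particular, every deterministic clock leaves an error floor, even without noise.
- We find a smoothness threshold for jitter. Arbitrarily small jitter removes the floor for Lipschitz unknown inputs, but not for bounded ones.

Several tools are borrowed. These are modulating functions (Shinbrot, 1957), instrumental variables, randomly shifted and dilated lattices (Krieg and Novak, 2017; Ullrich, 2017), randomized kernel estimates of a derivative (Polyak and Tsybakov, 1990), and Le Cam's method (Tsybakov, 2009). The proofs are collected in the appendices.

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the spectral norm. The pseudoinverse of $Q$ is $Q^\dagger$, and its $q$th largest singular value is $\mathrm{sv}_q(Q)$. A tuple of vectors denotes their stack, and $\mathrm{Var}(Z):=\mathbb E|Z-\mathbb EZ|^2$. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the objects $\mathcal P,s,\alpha,\beta$ introduced below.

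## 2 Preliminaries and Problem Formulation

We adopt the set-up of Wei et al. (2024). The plant and its sensors are
$$\dot x=Ax+Bu+Ed,\qquad y_i=C_ix,\quad i\in\mathcal M:=\{1,\dots,M\},$$
with $x\in\mathbb R^n$. Node $i$ measures a subvector $u_i$ of $u$. The other entries and the disturbance $d$ form its unknown input $w_i$, so that
$$\dot x=Ax+B_i^mu_i+B_i^pw_i, \tag{1}$$
where $B_i^p$ has full column rank $r_i\ge1$. The nodes communicate over a graph with weights $a_{ij}\ge 0$ and Laplacian $\mathcal L$. They run the DUIO
$$\dot z_i=E_iz_i+F_iu_i+L_iy_i+K_i\sum_{j}a_{ij}(\hat x_j-\hat x_i),\qquad \hat x_i=z_i+H_iy_i. \tag{2}$$
Define
$$T_y^i:=B_i^p(C_iB_i^p)^\dagger,\quad T_u^i:=(I-T_y^iC_i)B_i^m,\quad T_x^i:=(I-T_y^iC_i)A.$$

**Assumption 1** (*Communication network*). The graph is undirected and connected.

**Assumption 2** (*Solvability*). For every $i$, $\operatorname{rank}(C_iB_i^p)=r_i$. The pair $(T_x^1,C_1)$ is detectable.

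The rank condition gives $\ker(I-T_y^iC_i)=\operatorname{range}(B_i^p)$. Multiplying (1) by $I-T_y^iC_i$ therefore yields
$$\dot x=T_u^iu_i+T_y^i\dot y_i+T_x^ix. \tag{3}$$
Node $i$ must learn $\theta_i:=(T_u^i,T_y^i,T_x^i,C_i)$. We let $\|\theta_i\|$ be the largest of the four spectral norms.

Each node uses its own experiment. Except when discussing the whole network, we drop the index $i$, so $u$ denotes the measured input. The plant $(A,B^m,B^p,C)$ belongs to a compact set $\mathcal P$ of quadruples of known dimensions, all satisfying $\operatorname{rank}(CB^p)=r$. We fix an integer $s\ge1$ and numbers $\alpha,\beta>0$.

**Assumption 3** (*Offline experiment*). The experiment is a trajectory $\xi=(u,w,x)\in\mathbb R^q$ of (1) on $[0,T]$, where $T$ is a positive integer, such that:

i) $\xi$, the weak derivatives of $u$ up to order $s$, and those of $w$ up to order $s-1$ are bounded in norm by $\beta$;

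ii) the vectors $\bar\xi_m:=\int_{m-1}^m\xi\,dt$ satisfy $\frac1T\sum_{m=1}^T\bar\xi_m\bar\xi_m^\top\succeq\alpha I$.

Such trajectories are called *admissible*. The unknown input is merely bounded if $s=1$, and Lipschitz if $s=2$. Condition ii) is a quantitative integral form of the data rank assumption of Wei et al. (2024).

**Assumption 4** (*Data acquisition*). With $v:=(u,y,x)$, the node records times $t_k\in[0,T]$ and samples
$$\tilde v_k=(\tilde u_k,\tilde y_k,\tilde x_k)=v(t_k)+\eta_k .$$
The $\eta_k$ are i.i.d., with zero mean and $\mathbb E|\eta_k|^2\le\sigma^2\le1$. The times are drawn in advance, independently of the noise. The trajectory may depend on their law, but not on their realization.

**Definition 1** (*Clocks*). A clock is a probability law for the sampling times. For $0<h\le1$, put $N:=T/h$ and $\bar t_k:=2kh$.

- $\mathcal C_{\rm ran}$ contains all clocks with $t_{k+1}-t_k\ge h$.
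- $\mathcal C_{\rm det}$ contains the deterministic clocks in $\mathcal C_{\rm ran}$.
- For $0<\Delta\le h/4$, $\mathcal C_\Delta$ contains the *jittered* clocks. These take one sample with $|t_k-\bar t_k|\le\Delta$ for each $k\ge1$ such that $\bar t_k+h\le T$.

Each of these clocks takes at most $2N$ samples.

**Problem 1.** For each class $\mathcal C$, determine the order of the minimax error $\mathcal R(\mathcal C)$. This is the infimum of the numbers $\delta$ for which some clock in $\mathcal C$ and some estimator $\hat\theta$ satisfy
$$\mathbb P(\|\hat\theta-\theta\|>\delta)\le 1/4$$
for all plants in $\mathcal P$, all admissible trajectories and all noise laws in Assumption 4.

## 3 Distributed State Estimation with Inexact Matrices

We first relate the matrix error to the online error. Given estimates $\hat\theta_i$, let $X$ be the stabilizing solution of
$$\hat T_x^1X+X(\hat T_x^1)^\top-X\hat C_1^\top\hat C_1X+I=0.$$
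Put $M_1:=X\hat C_1^\top$ and $K_1:=0$. For $i\ge2$, put $M_i:=0$ and $K_i:=\gamma I$. Following Wei et al. (2024), set
$$\begin{gathered}E_i=\hat T_x^i-M_i\hat C_i,\quad F_i=\hat T_u^i,\quad H_i=\hat T_y^i,\quad L_i=M_i+E_iH_i,\\ \gamma=1+\|\tilde E+\tilde E^\top\|/(2\lambda_{\min}(\tilde{\mathcal L})).\end{gathered} \tag{4}$$
Here $\tilde E:=\operatorname{diag}(E_i)_{i=2}^M$, and $\tilde{\mathcal L}\succ0$ is $\mathcal L$ without its first row and column. Let $e_G$ stack the errors $e_i:=x-\hat x_i$.

**Theorem 1** (*Online error*). *Fix a plant and a network satisfying Assumptions 1 and 2. There are $\delta_0,c>0$ such that, if $\max_i\|\hat\theta_i-\theta_i\|\le\delta\le\delta_0$, then (4) is well defined and*
$$|e_G(t)|\le ce^{-t/c}|e_G(0)|+c\,\delta\sup_{\tau\le t}|(x,u,d)(\tau)|$$
*for all locally bounded measurable online inputs $u,d$.*

## 4 Distributed Data-driven State Estimation without Derivatives

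### 4.1 Construction of a D-DUIO

Every trajectory satisfies
$$(u,y,x,\dot x)=\Theta\xi,\qquad \Theta:=\begin{bmatrix}I&0&0\\0&0&C\\0&0&I\\B^m&B^p&A\end{bmatrix}.$$
The matrix $\Theta$ has rank $q$. Let $\Pi$ be the orthogonal projector onto its range, and put $\Pi^\perp:=I-\Pi$.

Partition a symmetric matrix $G$ according to $(u,y,x,\dot x)$, and let the index $*$ denote the pair $(u,x)$. Put $\Psi:=G_{\dot x*}G_{**}^{-1}$. Let the columns of $V$ be orthonormal eigenvectors for the $r$ largest eigenvalues of $G_{\dot x\dot x}-\Psi G_{*\dot x}$. Define $\Phi(G):=(\hat T_u,\hat T_y,\hat T_x,\hat C)$ by
$$\hat C=G_{yx}G_{xx}^{-1},\qquad \hat T_y=V(\hat CV)^\dagger,\qquad [\hat T_u\ \ \hat T_x]=(I-\hat T_y\hat C)\Psi .$$
Where this is not well defined, put $\Phi(G):=0$.

**Lemma 1** (*Recovery from the projector*). *There is $c>0$ such that, for every plant in $\mathcal P$ and every symmetric $G$ with $\|G-\Pi\|\le1/c$, one has $\|\Phi(G)-\theta\|\le c\|G-\Pi\|$.*

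It remains to estimate $\Pi$. Put $p:=\max\{2,\lceil6\beta^2/\alpha\rceil\}$. Fix a smooth function $0\le\phi\le1$, compactly supported in $(0,1)$, with $\int\phi\ge1-1/p$. Divide $[0,T]$ into *slots* of length $1/p$, and attach $\phi_j(t):=\phi(pt-j+1)$ to slot $j$. Integration by parts gives
$$g_j:=\Big(\int\phi_jv,\ -\int\dot\phi_jx\Big)=\Theta\xi_j,\qquad \xi_j:=\int\phi_j\xi .$$
Each of the three schemes below forms the Riemann sum
$$\check g_j:=\tau_j\sum_k\big(\phi_j(t_k)\tilde v_k,\ -\dot\phi_j(t_k)\tilde x_k\big)$$
and a second estimate $\hat g_j$.

**Scheme P** (*periodic*). Take $t_k=\bar t_k$, $\tau_j=2h$ and $\hat g_j=\check g_j$.

**Scheme R** (*random*). For each slot, independently draw a period $\tau_j$ uniformly from $[h,2h]$ and a phase $\omega_j$ uniformly from $[0,1]$. Sample at the points of $\tau_j(\mathbb Z+\omega_j)$ in the support of $\phi_j$, and take $\hat g_j=\check g_j$. For small $h$ the supports are at least $h$ apart, so this clock belongs to $\mathcal C_{\rm ran}$.

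**Scheme J** (*jittered*). Take $\tau_j=2h$ and $t_k=\bar t_k+\Delta\omega_k$, with $\omega_k$ independent and uniform on $[-1,1]$. Put
$$\kappa(\omega):=\tfrac32(1-\omega^2),\qquad \langle f\rangle_k:=\tfrac12\int_{-1}^1\kappa(\omega)f(\bar t_k+\Delta\omega)\,d\omega .$$
Let $\pi_k$ be the polynomial of degree at most $s$ through the $s+1$ samples preceding $\tilde v_k$, and let $\rho_k:=\tilde v_k-\pi_k(t_k)$. With a superscript $x$ denoting the state component, set
$$\hat g_j:=2h\sum_k\phi_j(\bar t_k)\Big(\langle\pi_k\rangle_k+\kappa(\omega_k)\rho_k,\ \ \langle\dot\pi_k^x\rangle_k+\frac{3\omega_k}{\Delta}\rho_k^x\Big). \tag{5}$$

In all three schemes, let $J_m$ index the $p$ slots in $[m-1,m]$, and form
$$\hat G:=\frac1T\sum_{m=1}^T\ \sum_{j,l\in J_m,\ j\ne l}\hat g_j\check g_l^\top .$$
The terms with $j=l$ are omitted because their factors have correlated errors. Let $\hat\Pi$ be the orthogonal projector onto the span of $q$ leading left singular vectors of $\hat G$. The estimate is $\hat\theta:=\Phi(\hat\Pi)$.

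Its accuracy is described by
$$\varepsilon_{\rm det}:=h^s+\frac{\sigma}{\sqrt N},\qquad \varepsilon_{\rm ran}:=\frac{h^s+\sigma}{\sqrt N},\qquad \varepsilon_\Delta:=\frac{h^{s+1}+\sigma}{\Delta\sqrt N}.$$

**Theorem 2** (*Accuracy of the D-DUIO matrices*). *There are $c,h_0>0$, depending only on $\mathcal P,s,\alpha,\beta$, such that under Assumptions 3 and 4, for $h\le h_0$,*
$$\mathbb P(\|\hat\theta-\theta\|>\delta)\le c\Big(\frac{\varepsilon^2}{\delta^2}+\frac1N\Big) \tag{6}$$
*in each of the following cases:*

i) *Scheme P, with $\varepsilon=\varepsilon_{\rm det}$ and $0<\delta\le1$;*

ii) *Scheme R, with $\varepsilon=\varepsilon_{\rm ran}$ and $0<\delta\le1$;*

iii) *Scheme J, with $s\ge2$, $\varepsilon=\varepsilon_\Delta$ and $0<\delta\le h$.*

A union bound over the nodes turns (6) into a guarantee for the network through Theorem 1. In cases ii) and iii), the coefficient of $\sup|(x,u,d)|$ in the online bound tends to zero in probability as $T\to\infty$, with $h$ and $\Delta$ fixed.

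### 4.2 Optimality of the Construction

**Assumption 5** (*Nondegeneracy*). The set $\mathcal P$ has an interior point at which $(A,[B^m\ B^p])$ is controllable and $\operatorname{range}(B^p)$ is not $A$-invariant.

Both properties are generic when $r<n$. The set $\mathcal P$ may be an arbitrarily small neighborhood of such a plant.

**Theorem 3** (*Minimax rates*). *Under Assumption 5, there is $c_0=c_0(\mathcal P,s)$ with the following property. If $\beta\ge c_0\sqrt\alpha$, then there are $h_0,T_0>0$ such that, uniformly in $h\le h_0$, $T\ge T_0$, $0\le\sigma\le1$ and $0<\Delta\le h/4$,*
$$\mathcal R(\mathcal C_{\rm det})\asymp\varepsilon_{\rm det},\qquad \mathcal R(\mathcal C_{\rm ran})\asymp\varepsilon_{\rm ran},\qquad
\mathcal R(\mathcal C_\Delta)\asymp\begin{cases}\varepsilon_{\rm det},&s=1,\\ \min\{\varepsilon_{\rm det},\varepsilon_\Delta\},&s\ge2.\end{cases}$$

**Remark 1** (*Why small jitter can suffice*). Small jitter does not remove the $h^s$ error of numerical integration, since the integrand can be changed between the sampling windows. Relation (3), however, also holds inside each window, and (5) averages it there without bias. The price is that the noise is amplified by $1/\Delta$. For $s\ge2$, jitter can improve the order only once $\Delta\sqrt N$ exceeds $h+\sigma h^{-s}$.

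**Remark 2** (*Why it fails for $s=1$*). A bounded input can vanish on every sampling window and still excite the plant. The two plants used for this case in Appendix F have equal states throughout the windows, so even derivative samples cannot separate them. This agrees with Wei et al. (2024), whose data rank assumption fails when $w(t_k)=0$ for all $k$.

## 5 An Example

Consider one node, no measured input, and
$$A=\begin{bmatrix}-1&1\\0&-1\end{bmatrix},\qquad B^p=\begin{bmatrix}0\\1\end{bmatrix},\qquad C=[0\ \ 1]. \tag{7}$$
Let $\mathcal P$ be a small compact neighborhood of this plant. Assumptions 2 and 5 hold.

The deterministic floor is visible directly. Every smooth periodic $f$ gives a state trajectory $(f,\dot f+f)$. Replace the first state equation by $\dot x_1=-(1+\delta)x_1+x_2$, and choose the unknown input so that
$$x_1(t)=f(t)\Big(1-\frac{\delta h}{2\pi}\sin\frac{2\pi t}{h}\Big).$$
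At every $t=kh$, the new state again equals $(f,\dot f+f)$. The unknown input has changed by an amount of order $\delta/h$. Thus a bounded input can hide a model error of order $h$ forever.

For this plant, the lower bounds also apply to the online error of any estimator, whether or not it has the form (2).

**Proposition 1** (*Limit for arbitrary observers*). *For (7), under the conditions of Theorem 3, there is $c>0$ with the following property. Take any of the three classes $\mathcal C$, any clock in it, any $t\ge0$, and any estimator of $x(t)$ based on the offline data and the whole online output. Then, for some plant in $\mathcal P$, some admissible experiment and noise law, and some online equilibrium with $|(x,w)|\le2$, its error exceeds $c\,\mathcal R(\mathcal C)$ with probability greater than $1/4$.*

## 6 Conclusions

We determined, up to constants and under Assumptions 3–5 and the parameter restrictions of Theorem 3, how accurately the matrices of a continuous-time DUIO can be learned from point samples. Deterministic clocks leave an error floor, and suitable random clocks remove it. Small jitter removes it exactly when $s\ge2$. The constants have not been optimized. Slow sampling, inputs that react to the clock, and continuously recorded offline outputs remain to be studied.

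## Appendix A. Proof of Theorem 1

By (2) and (4),
$$\dot{\hat x}_i=E_i\hat x_i+\hat T_u^iu_i+M_iy_i+\hat T_y^i\dot y_i+K_i\sum_ja_{ij}(\hat x_j-\hat x_i).$$
Subtracting this from (3) gives $\dot e_G=\mathbf Ae_G+\varrho$, where $\mathbf A:=\operatorname{diag}(E_i)-\operatorname{diag}(K_i)(\mathcal L\otimes I)$ and
$$\varrho_i=\big(T_x^i-\hat T_x^i+M_i(\hat C_i-C_i)\big)x+(T_u^i-\hat T_u^i)u_i+(T_y^i-\hat T_y^i)\dot y_i .$$

At the true parameters, detectability ensures that $X$ exists and that $E_1$ is Hurwitz. The matrix $\mathbf A$ is block triangular. Its other diagonal block, $\tilde E-\gamma\tilde{\mathcal L}\otimes I$, has negative definite symmetric part. Hence $\mathbf A$ is Hurwitz, as in Wei et al. (2024, Theorem 1).

By the implicit function theorem, the stabilizing Riccati solution exists and is continuous near the true parameters. One quadratic Lyapunov function therefore works for all sufficiently small $\delta$. Since $\dot y_i=C_i(Ax+Bu+Ed)$, the norm of $\varrho$ is at most a constant times $\delta|(x,u,d)|$. Variation of constants completes the proof. ∎

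## Appendix B. Proof of Lemma 1

Write $\Pi=\Theta R\Theta^\top$, with $R=(\Theta^\top\Theta)^{-1}\succ0$. For $G=\Pi$, block multiplication gives $\hat C=C$ and
$$\Psi=[B^m\ A]+B^pR_{w*}R_{**}^{-1},$$
$$G_{\dot x\dot x}-\Psi G_{*\dot x}=B^p\big(R_{ww}-R_{w*}R_{**}^{-1}R_{*w}\big)(B^p)^\top .$$
The last matrix is positive semidefinite of rank $r$, so $\operatorname{range}(V)=\operatorname{range}(B^p)$. When $CV$ has full column rank, $V(CV)^\dagger$ depends on $V$ only through its range. Thus $\hat T_y=T_y$. Since $(I-T_yC)B^p=0$, we obtain $\Phi(\Pi)=\theta$.

At $\Pi$, the inverted blocks are nonsingular, the $r$ leading eigenvalues are separated from the others, and $CV$ has full column rank. Hence $\Phi$ is smooth near $\Pi$. The projectors of the plants in $\mathcal P$ form a compact set, which gives a uniform constant. ∎

## Appendix C. Lemma 2 and its proof

**Lemma 2** (*Slot estimates*). *Let Assumptions 3 and 4 hold, let $h$ be small, and let $s\ge2$ in Scheme J. The pairs $(\hat g_j,\check g_j)$ are independent over $j$, and*
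$$\mathbb E|\check g_j-g_j|^2\lesssim h,\qquad |\mathbb E\hat g_j-g_j|\lesssim h, \tag{8}$$
$$|\Pi^\perp\mathbb E\hat g_j|\lesssim\mu,\qquad \mathrm{Var}(\Pi^\perp\hat g_j)\lesssim h\nu^2,\qquad \mathrm{Var}(\hat g_j)\lesssim h\bar\nu^2, \tag{9}$$
*with the following values.*

| Scheme | $\mu$ | $\nu$ | $\bar\nu$ |
|---|---|---|---|
| P | $h^s$ | $\sigma$ | $\nu$ |
| R | $0$ | $h^s+\sigma$ | $\nu$ |
| J | $0$ | $(h^{s+1}+\sigma)/\Delta$ | $\nu/h$ |

**Proof.** The support of $\phi_j$ has a fixed positive distance from the ends of its slot. For small $h$, all samples used by $\hat g_j$ and $\check g_j$ therefore lie inside that slot. This gives independence.

By (1) and Assumption 3, the derivatives of $v$ up to order $s$ are $O(1)$. The same holds for the compactly supported function $f:=(\phi_jv,-\dot\phi_jx)$, whose integral is $g_j$. The noise-free part of $\check g_j$ is a Riemann sum of this Lipschitz function, with error $O(h)$. The noise contributes $O(1/h)$ centered, uncorrelated terms with weights $O(h)$, and hence has variance $O(h\sigma^2)$. This proves the first bound in (8).

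*Scheme P.* The Euler–Maclaurin formula has no boundary terms for $f$. It gives $|2h\sum_kf(2kh)-\int f|\lesssim h^s$. Together with the noise bound, this proves the remaining claims.

*Scheme R.* We use the one-dimensional case of the argument of Ullrich (2017). Let $\mathcal Ff(\lambda):=\int f(t)e^{-2\pi\mathrm i\lambda t}dt$. The periodic function $\omega\mapsto\tau\sum_kf(\tau(k+\omega))$ has Fourier coefficients $\mathcal Ff(l/\tau)$, $l\in\mathbb Z$. Its mean is $g_j$, and its variance is $\sum_{l\ne0}|\mathcal Ff(l/\tau)|^2$. The substitution $\lambda=l/\tau$ and Plancherel's identity give
$$\frac1h\int_h^{2h}|\mathcal Ff(l/\tau)|^2d\tau\le\frac{4h}{|l|}\int_{|\lambda|\ge|l|/(2h)}|\mathcal Ff|^2\le\frac{4h}{|l|}\Big(\frac h{\pi|l|}\Big)^{2s}\int|f^{(s)}|^2 .$$
Summing over $l$ and adding the noise yields $\mathbb E\hat g_j=g_j$ and $\mathrm{Var}(\hat g_j)\lesssim h^{2s+1}+h\sigma^2$.

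*Scheme J.* Since $\kappa(\pm1)=0$ and $\kappa'(\omega)=-3\omega$, integration by parts shows that every Lipschitz function $b$ satisfies
$$\mathbb E[\kappa(\omega_k)b(t_k)]=\langle b\rangle_k,\qquad \mathbb E[3\omega_kb(t_k)/\Delta]=\langle\dot b\rangle_k .$$
Apply this to $v-\pi_k$, conditionally on the earlier times and samples. The vector in parentheses in (5) then has the nonrandom conditional mean $(\langle v\rangle_k,\langle\dot x\rangle_k)=\Theta\langle\xi\rangle_k$. Consequently,
$$\mathbb E\hat g_j=\Theta\Big(2h\sum_k\phi_j(\bar t_k)\langle\xi\rangle_k\Big).$$
This vector lies in $\operatorname{range}(\Theta)$. It is within $O(h)$ of $g_j$, because $\xi$ is Lipschitz for $s\ge2$.

The centered summands of (5) are martingale differences. Hence, for $D\in\{I,\Pi^\perp\}$,
$$\mathrm{Var}(D\hat g_j)\lesssim h\max_k\mathbb E\big|D\big(\kappa(\omega_k)\rho_k,\ 3\omega_k\rho_k^x/\Delta\big)\big|^2. \tag{10}$$
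The gaps between samples lie in $[3h/2,5h/2]$, so the Lagrange weights defining $\pi_k(t_k)$ are $O(1)$. Taylor's formula gives $\mathbb E|\rho_k|^2\lesssim(h^s+\sigma)^2$. Since $(h^s+\sigma)/\Delta\le\nu/h$, this proves the last bound in (9).

Let $Q$ be the orthogonal projector onto $\operatorname{range}(B^p)^\perp$. Since $Q\dot x=QAx+QB^mu$, the signal $Qx$ has $s+1$ bounded derivatives. Therefore $\mathbb E|Q\rho_k^x|^2\lesssim(h^{s+1}+\sigma)^2$. All vectors $(0,0,0,B^pw)$ belong to $\operatorname{range}(\Theta)$, so for $D=\Pi^\perp$ we may replace the last entry in (10) by $3\omega_kQ\rho_k^x/\Delta$. As $h^s+\sigma\le\nu$, the middle bound in (9) follows. ∎

## Appendix D. Proof of Theorem 2

*Step 1: excitation survives the removal of the diagonal.* Define
$$R:=\frac1T\sum_m\Big[\Big(\sum_{j\in J_m}\xi_j\Big)\Big(\sum_{j\in J_m}\xi_j\Big)^{\!\top}-\sum_{j\in J_m}\xi_j\xi_j^\top\Big].$$
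We have $|\xi_j|\le\beta/p$ and $|\sum_{j\in J_m}\xi_j-\bar\xi_m|\le\beta/p$. Thus $R$ is within $3\beta^2/p\le\alpha/2$ of the matrix in Assumption 3 ii), and $R\succeq\frac\alpha2I$. By compactness of $\mathcal P$, there is a uniform $c_1>0$ with $\mathrm{sv}_q(\Theta R\Theta^\top)\ge3c_1$.

*Step 2: the $q$th singular value of $\hat G$.* Independence and (8) give $\mathbb E\hat G=\Theta R\Theta^\top+O(\sqrt h)$. For $j\ne l$, the centered version of $\hat g_j\check g_l^\top$ is
$$(\hat g_j-\mathbb E\hat g_j)\check g_l^\top+(\mathbb E\hat g_j)(\check g_l-\mathbb E\check g_l)^\top .$$
Its second moment is $O(h\bar\nu^2+h)$. Each unit interval contributes fewer than $p^2$ terms, and different intervals are independent. Hence $\mathrm{Var}(\hat G)\lesssim(\bar\nu^2+1)/N$. For small $h$, the inequalities of Weyl and Chebyshev yield
$$\mathbb P(\mathrm{sv}_q(\hat G)<c_1)\lesssim(\bar\nu^2+1)/N .$$

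*Step 3: the component outside the true subspace.* Split $\Pi^\perp\hat g_j$ into its mean and its centered part. The means contribute $O(\mu)$ to the root mean square of $\Pi^\perp\hat G$. The centered parts contribute an average of $T$ independent centered matrices, each of variance $O(h\nu^2)$. Since $\varepsilon=\mu+\nu/\sqrt N$ in all three schemes,
$$\mathbb E|\Pi^\perp\hat G|^2\lesssim\mu^2+\nu^2/N\le\varepsilon^2 .$$

*Step 4: conclusion.* The $q$ leading singular triplets of $\hat G$ satisfy $\hat U=\hat G\hat V\hat\Sigma^{-1}$ whenever $\mathrm{sv}_q(\hat G)>0$. The orthogonal projectors $\Pi$ and $\hat\Pi$ have equal rank, so
$$\|\hat\Pi-\Pi\|=\|\Pi^\perp\hat U\|\le\|\Pi^\perp\hat G\|/\mathrm{sv}_q(\hat G).$$
For $\delta\le1$, Lemma 1 and Markov's inequality now give
$$\mathbb P(\|\hat\theta-\theta\|>\delta)\lesssim\varepsilon^2/\delta^2+(\bar\nu^2+1)/N .$$
In the stated ranges of $\delta$, we have $\bar\nu^2/N\le\varepsilon^2/\delta^2$. This proves (6). ∎

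## Appendix E. Lemma 3 and its proof

From now on, $(A,B^m,B^p,C)$ is the *reference plant* of Assumption 5. Put $\chi(\lambda):=\det(\lambda I-A)$ and $\operatorname{adj}(\lambda I-A)=\sum_{l=0}^{n-1}A_l\lambda^l$. The matrix $A_l$ is a monic polynomial in $A$ of degree $n-1-l$; in particular, $A_{n-1}=I$. Since $(\lambda I-A)\operatorname{adj}(\lambda I-A)=\chi(\lambda)I$, every smooth $f:\mathbb R\to\mathbb R^r$ generates a trajectory
$$\xi[f]:=\Big(0,\ \chi(\tfrac d{dt})f,\ \sum_{l=0}^{n-1}A_lB^pf^{(l)}\Big). \tag{11}$$

**Lemma 3** (*Reference experiment*). *There are $c_2$ and $T_0$, depending only on the reference plant and $s$, and a smooth periodic trajectory $\xi^0=(u^0,w^0,x^0)$ with the following properties. Its derivatives of orders $0,\dots,s$ are bounded by $c_2\sqrt\alpha$. For all $T\ge T_0$, it satisfies Assumption 3 ii) with $4\alpha$ in place of $\alpha$.*

**Proof.** Apply the construction (11) to the full input, with $[B^m\ B^p]$ in place of $B^p$. By controllability, the values $f(0),\dots,f^{(n-1)}(0)$ can produce any state at time $0$. The value $f^{(n)}(0)$ can then produce any input. Thus smooth compactly supported trajectories take every value in $\mathbb R^q$ at time $0$.

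Suppose that $\varsigma^\top\int_0^1\xi=0$ for all these trajectories. Shift invariance gives $\varsigma^\top\int_t^{t+1}\xi=0$ for all $t$. Then $\varsigma^\top\xi$ is periodic and compactly supported, so it vanishes. Hence $\varsigma=0$.

We can therefore choose $q$ such trajectories whose integrals over $[0,1]$ are linearly independent. Let them be supported in $[-L,L]$, with $L$ a positive integer. Translate them, in cyclic order, to the points of $2L\mathbb Z$, and add the translates. The sum is periodic, and its unit-interval integrals over one period span $\mathbb R^q$. Take $T_0:=2Lq$ and multiply the sum by a suitable constant times $\sqrt\alpha$. ∎

Assumption 3 ii) says that $\mathrm{sv}_q(T^{-1/2}[\bar\xi_1\cdots\bar\xi_T])\ge\sqrt\alpha$. By Weyl's inequality, it holds for every trajectory whose unit-interval integrals are within $\sqrt\alpha$ of those of $\xi^0$.

## Appendix F. Proof of Theorem 3

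**Upper bounds.** Take $\delta=\sqrt{8c}\,\varepsilon$ in (6), and reduce $h_0$ so that $c/N\le1/8$. For Schemes P and R, we have $\varepsilon\le2\sqrt h$, so this $\delta$ is allowed for small $h$. The clock of Scheme P also belongs to $\mathcal C_\Delta$, which settles $s=1$.

Let $s\ge2$. If $\varepsilon_\Delta\le h^s$, then $\sqrt{8c}\,\varepsilon_\Delta\le h$ for small $h$, and Scheme J applies. Otherwise $\varepsilon_{\rm det}\le2\varepsilon_\Delta$, and Scheme P suffices.

**Testing principle.** Let $d_H^2(P_0,P_1):=\int(\sqrt{dP_0}-\sqrt{dP_1})^2$. We use the following standard facts (see Tsybakov, 2009, Chapter 2). Total variation is at most $d_H$. The square $d_H^2$ is jointly convex, is subadditive over products, and does not increase under a common measurable map. For two Gaussian laws with covariance $\sigma_0^2I$, $d_H$ is at most the distance between their means divided by $2\sigma_0$.

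Consider two plants in $\mathcal P$, each with a possibly random admissible trajectory independent of the sampling times. Suppose that, given the times, the samples are independent, and that the two laws of each sample satisfy
$$d_H\le 1/(4\sqrt N). \tag{12}$$
The two data laws are then within $1/\sqrt8<1/2$ in total variation. Two disjoint events cannot have probability at least $3/4$ under the respective laws. Hence, with this clock, no estimator meets the requirement of Problem 1 with a radius below $\|\theta'-\theta\|/2$.

Below, $c_0\ge c_2+1$, and $c$ denotes sufficiently small positive constants. The noise is either zero or isotropic Gaussian with $\mathbb E|\eta_k|^2=\sigma^2$. Bounds proportional to $\sigma$ are trivial when $\sigma=0$.

**A nearby plant.** Choose $b=B^pw_*$ with $Ab\notin\operatorname{range}(B^p)$. Then $T_xb\ne0$. Choose a unit vector $a\perp b$, and put $S:=I+\delta ba^\top$, so that $S^{-1}=I-\delta ba^\top$ and $Sb=b$. For small $\delta$, the plant
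$$(SAS^{-1},\ SB^m,\ SB^p,\ C) \tag{13}$$
belongs to $\mathcal P$. Its trajectories are $(u,w,Sx)$, where $(u,w,x)$ is a reference trajectory.

The subspace $\operatorname{range}(B^p)$ is unchanged, and so is $T_y$. Moreover, $T_x'=T_xS^{-1}=T_x-\delta T_xba^\top$. Thus $\|\theta'-\theta\|\gtrsim\delta$. All pairs below share $u$ and $C$, so it suffices to compare their states.

**Short perturbations.** Fix a smooth $\psi$, compactly supported in $(-\frac12,\frac12)$ and equal to $1$ on $[-\frac14,\frac14]$. For a center $\bar t$ and a coefficient vector $\zeta\in\mathbb R^n$, a *bump* is the trajectory (11) generated by
$$f=h^{n+s-1}\psi(\vartheta)\sum_{l=0}^{n-1}\zeta_l\vartheta^l\,w_*,\qquad \vartheta:=(t-\bar t)/h .$$
Its support lies in an interval of length less than $h$. Its input, with the derivatives up to order $s-1$, is $O(|\zeta|)$. Its state is $\Lambda_{\bar t}(t)\zeta$, with $\|\Lambda_{\bar t}\|\lesssim h^s$ and $\|\dot\Lambda_{\bar t}\|\lesssim h^{s-1}$.

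Add to $\xi^0$ a family of bumps, at most two of which overlap at any time, and possibly multiply the state by $S$. By Appendix E, the result is admissible whenever $\delta$ and all $|\zeta|$ are below a small constant.

For $|t-\bar t|\le h/4$, let $\ell_{\bar t}(t)$ be the coefficient vector of the polynomial $\vartheta\mapsto(\vartheta-(t-\bar t)/h)^{n-1}/(n-1)!$. For this choice of $\zeta$, the derivatives of $f$ at $t$ vanish up to order $n-2$, and $f^{(n-1)}(t)=h^sw_*$. Hence
$$\Lambda_{\bar t}(t)\ell_{\bar t}(t)=h^sb,\qquad |\ell_{\bar t}|\lesssim1,\qquad |\dot\ell_{\bar t}|\lesssim1/h. \tag{14}$$
For $\zeta=\ell_{\bar t}(\bar t)$, we have $f=h^s(t-\bar t)^{n-1}w_*/(n-1)!$ on the same interval. Therefore
$$\Lambda_{\bar t}(t)\ell_{\bar t}(\bar t)=h^s\big(b+O(|t-\bar t|)\big). \tag{15}$$

**Case 1: any clock, Gaussian noise.** Compare $x^0$ with $Sx^0$. They differ by $O(\delta)$ at every time, so (12) holds for $\delta=c\sigma/\sqrt N$. Thus $\mathcal R(\mathcal C)\gtrsim\sigma/\sqrt N$ for all three classes.

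**Case 2: known centers.** Take centers at least $h$ apart, and let $\delta\le ch^s$. Give the reference plant the state $x^0$, and give (13) the state
$$x':=S\Big(x^0-\delta h^{-s}\sum_{\bar t}\big(a^\top x^0(\bar t)\big)\Lambda_{\bar t}\,\ell_{\bar t}(\bar t)\Big).$$
Both trajectories are admissible. By (15), for $|t-\bar t|\le h/4$,
$$x'(t)-x^0(t)=\delta ba^\top\big(x^0(t)-x^0(\bar t)\big)+O(\delta|t-\bar t|)=O(\delta|t-\bar t|).$$

For a deterministic clock, use its sampling times as centers. The data coincide, so $\mathcal R(\mathcal C_{\rm det})\gtrsim h^s$.

For a jittered clock, use the centers $\bar t_k$ and Gaussian noise. Each sample has $d_H\lesssim\delta\Delta/\sigma$, so
$$\mathcal R(\mathcal C_\Delta)\gtrsim\min\{h^s,\ \sigma/(\Delta\sqrt N)\}. \tag{16}$$

**Case 3: random clocks, no noise.** Let $\zeta$ have density $\varphi^2$, where $\varphi\ge0$ is smooth and supported in a small fixed ball about the origin. For an affine map $F(\zeta)=F^{(1)}\zeta+F^{(0)}$, put $\|F\|:=\|F^{(1)}\|+|F^{(0)}|$.

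If $\|F-\mathrm{id}\|\le1/2$, the square root of the density of $F(\zeta)$ is $|\det F^{(1)}|^{-1/2}\varphi\circ F^{-1}$. This function is jointly smooth in $F$ and its argument, and is supported in a fixed ball. For any two such maps, it follows that
$$d_H\big(F(\zeta),F'(\zeta)\big)\lesssim\|F-F'\|. \tag{17}$$

Place a bump at each point of $(h/2)\mathbb Z$, with independent coefficients $\zeta_{\bar t}$ of this law. Give the two plants the states $x:=x^0+\sum\Lambda_{\bar t}\zeta_{\bar t}$ and $Sx$. Each bump affects at most one sample, so the samples are independent given the times.

Fix a sampling time $t$ and a center $\bar t$ with $|t-\bar t|\le h/4$. Condition on the other coefficients, and write $x(t)=\bar x+\Lambda_{\bar t}(t)\zeta_{\bar t}$, where $|\bar x|\lesssim1$. Define
$$F_t(\zeta):=\zeta-\delta h^{-s}\ell_{\bar t}(t)\,a^\top\big(\bar x+\Lambda_{\bar t}(t)\zeta\big),\qquad \Gamma_t(\zeta):=S\big(\bar x+\Lambda_{\bar t}(t)\zeta\big).$$
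By (14), $\Gamma_t(F_t(\zeta))=\bar x+\Lambda_{\bar t}(t)\zeta$. The two sampled states are therefore $\Gamma_t(F_t(\zeta_{\bar t}))$ and $\Gamma_t(\zeta_{\bar t})$.

For $\delta\le ch^s$, (17) gives $d_H\lesssim\|F_t-\mathrm{id}\|\lesssim\delta h^{-s}$. Convexity removes the conditioning. Thus (12) holds for $\delta=ch^s/\sqrt N$, and $\mathcal R(\mathcal C_{\rm ran})\gtrsim h^s/\sqrt N$.

**Case 4: jittered clocks, no noise.** Use the same coefficient law, with bumps only at the centers $\bar t_k$. Now $\bar x=x^0(t)$ in the definition of $F_t$. For $\delta\le ch^s$, give the two plants the admissible trajectories with states
$$x^0+\sum_k\Lambda_{\bar t_k}\zeta_k\qquad\text{and}\qquad S\Big(x^0+\sum_k\Lambda_{\bar t_k}F_{\bar t_k}(\zeta_k)\Big).$$
At $t=t_k$, these equal $\Gamma_t(F_t(\zeta_k))$ and $\Gamma_t(F_{\bar t_k}(\zeta_k))$. The bounds on $\dot\ell_{\bar t}$, $\dot\Lambda_{\bar t}$ and $\dot x^0$ give $\|F_t-F_{\bar t_k}\|\lesssim\delta\Delta h^{-s-1}$. By (17) and (12),
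$$\mathcal R(\mathcal C_\Delta)\gtrsim\min\{h^s,\ h^{s+1}/(\Delta\sqrt N)\}. \tag{18}$$

**Case 5: jittered clocks and $s=1$.** For $k\in\mathbb Z$, let $f_k$ solve $\chi(\frac d{dt})f_k=-w^0$ with zero initial data at $\bar t_k$. Put
$$f(t):=\sum_k\psi\Big(\frac{t-\bar t_k}{2h}\Big)f_k(t).$$
The summands have disjoint supports. Variation of constants and Leibniz's rule give $|f^{(l)}|\le c_3\sqrt\alpha\,h^{n-l}$ for $l\le n$, where $c_3$ depends only on the reference plant.

Let $(u,w,x):=\xi^0+\xi[f]$. This trajectory is bounded by a plant-dependent constant times $\sqrt\alpha$, and $w(t)=0$ whenever $|t-\bar t_k|\le h/2$. Its unit-interval integrals differ from those of $\xi^0$ by $O(h)$. Indeed, $f^{(l)}=O(h)$ for $l<n$, and the integral of $f^{(n)}$ is a difference of two values of $f^{(n-1)}$.

Put $\delta:=h/4$ and consider the plant
$$(A,\ B^m,\ e^{A\delta}B^p,\ C), \tag{19}$$
which belongs to $\mathcal P$ for small $h$. Differentiation shows that it has the trajectory $(u,w',x')$ with
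$$w'(t):=w(t-\delta),\qquad x'(t):=x(t)-\int_{t-\delta}^te^{A(t-\tau)}B^pw(\tau)\,d\tau .$$
Here $x'-x=O(h)$, and the unit-interval integrals of $w'-w$ are $O(h)$. Both trajectories are therefore admissible if $c_0$ is large and $h$ is small.

For $|t-\bar t_k|\le h/4$, the integrand vanishes, so $x'(t)=x(t)$. Every jittered clock thus produces identical data for the two plants. On the other hand,
$$(T_y'-T_y)Ce^{A\delta}B^p=(I-T_yC)e^{A\delta}B^p=\delta T_xB^p+O(\delta^2),$$
and $T_xB^p\ne0$. Hence $\|\theta'-\theta\|\gtrsim h$, and $\mathcal R(\mathcal C_\Delta)\gtrsim h$.

**Conclusion.** Cases 1 and 2 give the lower bound for $\mathcal C_{\rm det}$, and Cases 1 and 3 give it for $\mathcal C_{\rm ran}$. Cases 1 and 5 settle $\mathcal C_\Delta$ when $s=1$. For $s\ge2$, Case 1, (16) and (18) give
$$\mathcal R(\mathcal C_\Delta)\gtrsim\sigma/\sqrt N+\min\{h^s,\varepsilon_\Delta\}\ge\min\{\varepsilon_{\rm det},\varepsilon_\Delta\}.\qquad∎$$

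## Appendix G. Proof of Proposition 1

Use (7) as the reference plant in Appendix F, with $b=(0,1)$ and $a=(1,0)$. For every clock in $\mathcal C$, one of the five cases supplies a plant (13) or (19) with $\delta\gtrsim\mathcal R(\mathcal C)$. Its offline data law is at total variation distance less than $1/2$ from that of the reference plant.

Run each plant online at the equilibrium with $y\equiv1$. The first state component equals $1$ for (7), $1/(1+\delta)$ for (13), and $1+\delta$ for (19). The corresponding inputs are $1$, $1/(1+\delta)$ and $e^\delta$, so $|(x,w)|\le2$ for small $\delta$.

The online data are identical, while the two states differ by at least $\delta/2$. By the testing principle, no estimator is within $\delta/5$ of the state with probability at least $3/4$ for both plants. ∎
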